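# Deep Convolutional Tables: The Capacity of a Table Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional table (CT) networks replace convolutions with ferns, which compare pixels and look up the resulting $K$-bit word in a table. Dekel, Keller and Bar-Hillel showed that one non-convolutional fern has VC dimension between $2^K$ and $K2^K$. We determine the VC dimension of a fern, a layer and a deep network, as $K$ grows with the number $M$ of ferns per layer and the pooling width $s$ fixed. A table entry contributes $1+o(1)$ in a single fern on at most $2^K$ inputs. It contributes $2+o(1)$ in a single convolutional layer with real tables, for suitably large images and patches. In a network with $L\ge2$ layers, $P$-pixel images, integer offsets and $b$-bit tables, each hidden entry contributes
$$\min\{b,\ \log_2P,\ (2Ms^2-1)K\}\pm O(\log LK).$$
This assumes at most $MK$ channels, a patch radius of at least $(LK)^8$, and $\log_2P\le 2^K/K^2$. Capacity thus grows with the image size and then saturates, at a level that depends on the pooling window. Allowing sub-pixel offsets replaces $s$ by $s+1$.

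## I. Introduction

A fern evaluates $K$ comparisons and uses the outcomes to address a table with $2^K$ rows. Dekel, Keller and Bar-Hillel [1] build deep networks from this operation alone. They apply ferns at every image location, add the retrieved rows, pool, and repeat. Their main theoretical argument for the design is its capacity:compute ratio, since one fern performs $O(K)$ operations and has VC dimension between $2^K$ and $K2^K$.

That estimate leaves a factor of $K$ open. It also concerns a fern applied once to a vector, so it omits convolution, pooling, learned offsets and depth. We show that these features change the value of a table entry, and we determine by how much. Section III defines the model.

Section IV treats shallow classifiers. A single fern on $d\le2^K$ inputs has VC dimension $(1+o(1))2^K$, and we bound the excess over $2^K$ from both sides. One convolutional layer with real tables has VC dimension $(2+o(1))M2^K$, for suitably large images and patches. The doubling needs only a choice between two sets of offsets.

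Section V contains the main result. Consider a deep network with $N$ hidden table entries of $b$ bits, patch radius at least $(LK)^8$, at most $MK$ channels, and $\log_2P\le2^K/K^2$. Its VC dimension is
$$N\big(\min\{b,\log_2P,rK\}\pm O(\log LK)\big),$$
where $r+1$ is the number of table entries involved in one comparison. The three terms bound what an entry can store, what one image can read from it, and what the comparisons can resolve. The construction reads almost every entry of every hidden layer to this precision.

In summary, our contribution is two-fold. First, we give upper bounds on the capacity of the CT architecture, including one that does not grow with the image size or the precision in the above range. Second, we give constructions that attain the leading terms. Section VI derives the resulting capacity:compute ratio.

## II. Related Work

Convolutional fern ensembles were developed for hand pose recognition [2] and made deep in [1]. With fixed addressing, the related WiSARD classifier has VC dimension exactly $M(2^K-1)+1$ [3]. Capacity bounds for decision trees appear in [4], [5]. None of these bounds covers stacked tables.

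Threshold networks with $W$ weights have VC dimension $O(W\log W)$ [6], and this order is attained [7], [8]. Nearly tight bounds for ReLU networks are given in [9]. Our deep upper bound uses the layer-by-layer counting of [6], [9]. Storing many labels in one weight and extracting them later is an idea from [7]–[9].

Logarithmic growth of capacity with weight reuse is known for recurrent threshold networks [10] and multi-instance learning [11]. Interpolating convolutional ReLU networks are constructed in [12]. Applied to CT networks, the standard counting bounds the capacity per entry by the logarithm of the number of comparisons executed. It does not show whether this is attainable, and it misses the saturation.

Cabello et al. [13] study the signs of all sums of three table entries. They show that these signs carry logarithmically many bits per entry, the same kind of count that underlies our saturation bound. Our one-layer construction combines Cover's count [15] with the classical duality between a subspace and its orthogonal complement.

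## III. Convolutional Table Networks

Write $q=2^K$, and let $Q(x)$ be $1$ for $x\ge0$ and $0$ otherwise. Logarithms are binary. Implicit constants depend only on $M$ and $s$.

An image is a real array $X$ on an $H\times H$ grid with $P=H^2$ pixels. Arrays on the grid are extended by zero to $\mathbb Z^2$. Set $A_0=X$. Layer $i\in\{1,\dots,L\}$ has $M$ ferns, each with $K$ bit-functions of the form
$$Q\big(A_{i-1}(p+\Delta^+,c)-A_{i-1}(p+\Delta^-,c)-\theta\big).$$
Here $p$ is the location and $c$ is a channel. We call the two readings the *plus probe* and the *minus probe*. The offsets satisfy $\|\Delta^\pm\|_\infty\le\rho$, where $\rho\le H$ is the patch radius.

The bits of fern $m$ that are on form a word $B_{i,m}(p)\subseteq\{1,\dots,K\}$. The layer output on the grid, and its pooled version, are
$$Z_i(p)=\sum_{m=1}^M W_{i,m}[B_{i,m}(p)],\qquad A_i(p)=s^{-2}\sum_{u\in\{0,\dots,s-1\}^2}Z_i(p+u).$$
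Taking $s=1$ means no pooling. Hidden layers have $D$ channels. We assume $D\le MK$, since no more can be read. The last layer has one channel, and the label is $1$ when $\sum_pZ_L(p)>\theta_0$.

Tables, thresholds and offsets are parameters. The upper bounds also let the channels $c$ vary, while the lower bounds use one fixed assignment. In a *$b$-bit* network the table entries are integers of absolute value less than $2^{b-1}$, and $b=\infty$ means real entries.

In [1], offsets are trained as real numbers through bilinear interpolation. We therefore treat two models, with *integer* and with *fractional* offsets. Put $\omega=s$ in the first and $\omega=s+1$ in the second. A probe in a layer $i\ge2$ reads an $\omega\times\omega$ window of $Z_{i-1}$. Define
$$r=2M\omega^2-1,\qquad N=(L-1)MDq .$$

We use two standard counting results.

**Lemma 1** ([14, Theorem 8.3]). *Let $f_1,\dots,f_k$ be real polynomials of degree at most $\gamma\ge1$ in $v\le k$ variables. Then $(Q(f_1),\dots,Q(f_k))$ takes at most $2(2e\gamma k/v)^v$ values.*

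**Lemma 2** ([15]). *Linear functionals give $n\ge h$ vectors in $\mathbb R^h$ at most $2\sum_{j<h}\binom{n-1}{j}$ strict sign patterns. Equality holds if every $h$ of the vectors are independent.*

Suppose that the input array of a bit-function is fixed on $n$ images. There are $O(DP^2)$ choices of its channel and of the integer parts of its offsets. Each of its $nP$ outputs is then the sign of a polynomial of degree at most two in five variables. By Lemma 1, the bit-function has at most
$$(nPK)^{O(1)}\tag{1}$$
behaviors on these images.

## IV. Capacity of a Fern and of a Layer

### A. A single fern

Let $\mathcal F$ be the class in Lemma 1 of [1]. The input is $X\in[0,1]^d$, each of the $K$ bits has the form $Q(\pm(X[I]-\theta))$, and a table assigns a label to each word.

**Theorem 1.** *For $d\ge K\ge3$,*
$$K\log(d/K)-3K\ \le\ \mathrm{VC}(\mathcal F)-2^K\ \le\ K\log d+K\log\log d+O(K).$$

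*Proof.* **Lower bound:** Let $g=\lfloor\log(d/K)\rfloor$. Index $K2^g$ of the coordinates by pairs $(k,S)$ with $k\le K$ and $S\subseteq\{1,\dots,g\}$. In the cube $\{0,1\}^K$, the edges $E_k=\{e_{k+1},e_{k+1}+e_k\}$, with indices modulo $K$, are disjoint.

For each vertex $x$ outside these edges, take a point whose coordinate $(k,S)$ is $x_k$. For each edge $E_k$, take $g$ points. Coordinate $(k,S)$ of the $j$-th point is $1_{j\in S}$. For $k'\ne k$, its coordinate $(k',S)$ is the common $k'$-th coordinate of the edge.

Given a labeling, let $S_k$ list the positive points of $E_k$, and let bit $k$ compare coordinate $(k,S_k)$ with $1/2$. Points with different labels receive different words. Hence $q-2K+Kg$ points are shattered.

**Upper bound:** Suppose that $q+t$ points are shattered, with $t\ge6K$. A choice of bit-functions that leaves $j$ words unused realizes $2^{q-j}$ labelings. Each of its bits has at least $q/2-j$ points on either side. A split is determined by its coordinate and the size of its lower side, so at most $T_j=d(t+2j+1)$ splits qualify.

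The partition of the sample depends only on the multiset of $K$ splits. There are at most $(2eT_j/K)^K$ such multisets. Since $(1+2j/(t+1))^K\le e^{j/3}$,
$$2^t\le\sum_{j\ge0}2^{-j}\Big(\frac{2eT_j}{K}\Big)^K\le4\Big(\frac{2ed(t+1)}K\Big)^K .$$
Thus $x=t/K$ satisfies $x\le\log d+\log(x+1)+O(1)$, which gives the claim. ∎

For $d<2^K$, the counting inequality in [1] already implies the bound $2^K+O(K^2)$, although only $K2^K$ is stated there. Theorem 1 identifies the excess as $(1+o(1))K\log d$ whenever $\log d/\log K\to\infty$.

### B. A single convolutional layer

With fixed bit-functions, one layer is a linear classifier on word counts, so its VC dimension is at most $Mq$. Learned offsets double this.

**Theorem 2.** *Let $L=1$, $b=\infty$, $\rho\ge K^3$, $H\ge K^32^K$ and $\log P\le2^K/K^2$. For large $K$, in either offset model,*
$$2M2^K-O(K)\le\mathrm{VC}\le2M2^K+O\big(\sqrt{2^KK\log P}\big).$$

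*Proof.* **Lower bound:** Let $h=M(q-K-1)-1$, and choose a prime $2h<\pi\le4h$. Let $U$ be the $h\times h$ integer matrix with $0<U_{ij}<\pi$ and $U_{ij}\equiv(i+j)^{-1}\pmod\pi$. It is a Cauchy matrix modulo $\pi$, so all its square minors are nonzero.

Consequently, every $h$ columns of $[I\mid U]$ are independent, and the same holds for $[-U^T\mid I]$. By Lemma 2, each of the two row spaces contains exactly $2^{2h-1}$ strict sign patterns. The row spaces are orthogonal, so they share no pattern. Together they contain all $2^{2h}$.

To realize both matrices, give the $2MK$ probes integers $\sigma_j\in[1,O(K^2)]$ whose nonzero differences are all distinct [16]. Use either the horizontal offsets $(\sigma_j,0)$ or the vertical offsets $(0,\sigma_j)$, with thresholds $1/2$. Words with at most one element get entry $0$. The remaining $h+1$ entries are $w_1,\dots,w_h$ and $-\sum_jw_j$.

Fix a fern and a word $B$ with $|B|\ge2$. Its *horizontal stamp* at $x$ has value $1$ at the pixels read from $x$ by the horizontal plus probes of the bits in $B$, and $0$ elsewhere. With horizontal offsets, that fern reads $B$ at $x$ and the other ferns read the empty word. At any other location at most one probe hits the stamp, because the differences are distinct. The stamp therefore contributes exactly its table entry. With vertical offsets, at most one probe hits it from any location, so it contributes $0$. Vertical stamps are defined symmetrically.

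Encode $z\in\mathbb Z^h$ with $|z_j|<\pi$ by $\pi+z_j$ stamps for entry $j$ and $\pi$ stamps for the last entry. Their total contribution is $\langle z,w\rangle$. Image $i$ encodes column $i$ of $[I\mid U]$ horizontally and column $i$ of $[-U^T\mid I]$ vertically. This takes $O(q^2)$ stamps. Each is placed in its own square of side $O(K^2)$, so that no location sees two of them, and these squares fit in the image. With $\theta_0=0$, the $2h$ images are shattered.

**Upper bound:** Suppose that $n=2Mq+t$ images are shattered, with $0\le t\le Mq$. By (1), the bit-functions have $2^{O(K\log P)}$ joint behaviors. For each behavior, the classifier is linear in $Mq$ word counts. The threshold $\theta_0$ can be absorbed into a table, since each fern votes $P$ times, and ties can be removed by raising it slightly. By Lemma 2 and Hoeffding's inequality, each behavior realizes at most $2^ne^{-t^2/(2n)}$ labelings. Hence $t^2=O(qK\log P)$. This excludes $t=Mq$, and so excludes all larger sets too. ∎

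## V. Capacity of Deep CT Networks

**Theorem 3.** *Fix $M$ and $s$. There are constants $C$ and $K_0$ with the following property. Let $K\ge K_0$, $L\ge2$, $1\le D\le MK$, $(LK)^8\le\rho\le H$ and $\log P\le2^K/K^2$. Then for every $b\le\infty$, in either offset model,*
$$\Big|\frac{\mathrm{VC}}N-\lambda\Big|\le C\log(LK),\qquad\lambda=\min\{b,\ \log P,\ rK\}.$$
*The upper bound on $\mathrm{VC}$ holds for every $\rho\le H$.*

### A. Lower bound

Almost every hidden entry will store a $\nu$-bit number. A comparison involves $r+1$ entries. One of them is the stored number, and the other $r$ spell out a reference value in a base close to $q$. An image containing many such comparisons extracts one stored bit.

The difficulty is that a deep table must be addressed through all earlier layers, which pool their outputs and also store data. Moreover, no other location may disturb the final sum. We first work on the infinite plane.

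**Kernel.** Let $\Omega=\{0,\dots,\omega-1\}^2$ and $\delta=(\omega-1,\omega-1)$, and write
$$(\kappa\star Z)(p)=\sum_{u\in\Omega}\kappa(u)Z(p+u).$$
With integer offsets, a probe in a layer $i\ge2$ returns a fixed positive multiple of $(\kappa\star Z_{i-1})(p+\Delta)$, where $\kappa\equiv1$. In the fractional model we add $(\frac12,\frac12)$ to every offset in these layers. The same formula then holds, with $\kappa$ the outer product of $(1,2,\dots,2,1)$ with itself. In both cases $\kappa(u)\in\{1,2,4\}$ and $\kappa(0)=1$.

Our images have the form $X=\kappa\star Z_0$ for an integer array $Z_0$, and layer 1 uses integer offsets. The formula therefore covers $i=1$ as well. All table entries will be integers, and we choose the thresholds so that a bit is on exactly when
$$(\kappa\star Z_{i-1})(p+\Delta^+,c)-(\kappa\star Z_{i-1})(p+\Delta^-,c)\ge1.\tag{2}$$

For each $S\subseteq\Omega$ there is an integer array $g_S$, supported on $\Omega$, such that
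$$\kappa\star g_S=-1_S\quad\text{on }\Omega.\tag{3}$$
Indeed, since $\kappa(0)=1$, these equations can be solved one at a time in decreasing lexicographic order. Let $J=2\max_S\|g_S\|_1$, which is a constant.

**Cells and probes.** Tile the plane by square cells of side $\Lambda=2(L+1)\omega+1$, arranged in columns and rows. Each cell has local coordinates with origin at its center. Every array $Z_i$ below vanishes outside the local box $[-L\omega,L\omega]^2$, so $\kappa\star$ acts on each cell separately. All offsets in (2) are multiples of $\Lambda$, so a probe reads the same local position in some cell.

In every fern, the plus probe of bit 1 reads the current cell, and the plus probe of bit 2 reads the cell in the next row. These probes are *shared*. Every other probe in the network is *private*. It has its own positive integer $a$ and reads the cell $a$ columns to the right, in the same row. We choose these integers so that

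$(\ast)$ no nontrivial integer combination of them, with absolute coefficient sum at most 8, is zero.

They can be chosen greedily, since $k$ earlier choices exclude at most $8(2k+1)^7$ values. The largest, $a_*$, is then $O((LK)^7)$. Put $G=5a_*\Lambda$. For large $K$ we have $G\le(LK)^8$, so all offsets are admissible.

Let $D'=\min\{D,M(K-2)\}$. In each layer after the first, assign the channels so that each of $1,\dots,D'$ is read by some bit $k\ge3$ of some fern.

**Tables.** Let $\beta=\lfloor q/K\rfloor$ and
$$\nu=\min\big\{b-3,\ \lfloor2\log\lfloor H/G\rfloor\rfloor-1,\ \lfloor r\log\beta\rfloor\big\}.$$
Then $\nu\ge\lambda-O(\log LK)$. If $\nu<J$, the lower bound is trivial, so assume $\nu\ge J$.

In every layer, the table of fern $m$ is filled as follows. The rows in (a)–(c) have the same value in all channels.

- **(a) Control words.** Words with at most one element have value $0$, as do $\{1,k\}$ and $\{2,k\}$ for $k\ge3$. The word $\{1,2\}$ has value $1_{m=1}$. For $k\ge3$, the word $\{1,2,k\}$ has value $1_{m=1}-1$.
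- **(b) Assembly words.** A word $B\subseteq\{3,\dots,2J+2\}$ has value $\sum_{j=1}^J(-1)^j\,1[\{2j+1,2j+2\}\subseteq B]$.
- **(c) Reference words.** One further word is reserved for each value $\pm\mu z\beta^j$ with $\mu\in\{1,2,4\}$, $0\le z<\beta$, $0\le j<r$ and $z\beta^j<2^\nu$.
- **(d) Data words.** In a hidden layer, each remaining word has an entry $4w$ in each of the channels $1,\dots,D'$. Each $w\in\{0,\dots,2^\nu-1\}$ is chosen freely.

All other entries are $0$. Every entry has absolute value less than $2^{\nu+2}\le2^{b-1}$. Rules (a)–(c) use $O(q/K)$ words, and $D'\ge(1-2/K)D$. Hence there are $(1-O(1/K))N$ data entries.

**Fuses.** A *spike* at $y$ is a cell content that equals $1$ in all channels at the local position $y$, and $0$ elsewhere. Applying $\kappa\star$ to it gives an array that is positive on $y-\Omega$ and zero elsewhere. Note that
$$(y-\Omega)\cap(y+\delta-\Omega)=\{y\}.\tag{4}$$
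A *fuse* of length $k$ from $y$ is a column whose row $j$ holds a spike at $y+j\delta$, for $0\le j<k$.

Suppose that the private probes of such a column read only zeros. By (4), bits 1 and 2 are both on exactly at those spikes that have a spike in the next row. By (a), the layer outputs $1$ there and $0$ elsewhere. A fuse therefore loses its last spike in each layer. If its row-0 spike has been deleted, that row stays empty and the other rows are unaffected.

**Lemma 3.** *Fix a data entry $4w$, an integer $0\le t<2^\nu$, and one of the tests "$w\le t$" and "$w\ge t$". There is an array $Z_0$, independent of the values of all data entries, for which $\sum_pZ_L(p)$ is the indicator of the test. The arrays $Z_0,\dots,Z_L$ vanish outside columns $0,\dots,3a_*$ and rows $0,\dots,L$.*

*Proof.* Let the entry belong to layer $\ell<L$ and channel $c$. Choose a bit $k^*\ge3$ of a fern in layer $\ell+1$ that reads channel $c$. We call it the *reading bit*.

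*Step 1: The words to be read.* The two probes of the reading bit see two $\omega\times\omega$ windows of $Z_\ell$. A *slot* is a choice of a window, a position $u\in\Omega$ and a fern of layer $\ell$. There are $r+1$ slots.

In one window, put the data word into the slot given by $u=0$ and the word's own fern. Write $t=\sum_{j<r}z_j\beta^j$ in base $\beta$. Into the $j$-th remaining slot, at position $u$, put the reference word with value $\mp(4/\kappa(u))z_j\beta^j$. The minus sign is used in the data window and the plus sign in the other.

The $\kappa$-weighted sum of the data window exceeds that of the other window by $4(w-t)$. Assign the data window to the plus probe for the test $w\le t$, and to the minus probe for the test $w\ge t$. Let $\xi$ be the value that (2) gives the reading bit on these windows. Then $1-\xi$ is the indicator of the test.

*Step 2: A tree of columns.* The root is column $0$. The other nodes are as follows.

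- The root has two children, the *window columns*. They are the integers $a$ of the two probes of the reading bit.
- Each window column $x$ has a child $x+a$ for each minus probe $a$ of layer $\ell$. These are the *switch columns*. To each we attach the array $g_S$, where $S$ is the set of positions at which Step 1 requires the corresponding bit to be on in that window.
- Suppose $\ell\ge2$. Write the array of a switch column $x$ as $\sum_{j\in I}(-1)^j1_{\{y_j\}}$, with $I\subseteq\{1,\dots,J\}$ and $y_j\in\Omega$. This is possible by the choice of $J$. For each $j\in I$, give $x$ two children $x+a$ and $x+a'$. Here $a,a'$ belong to the plus probes of bits $2j+1$ and $2j+2$ of fern 1 in layer $\ell-1$. These are *supply columns*, with starting points $y_j$ and $y_j+\delta$.

Every node is a sum of at most three private integers from distinct layers. By $(\ast)$, distinct nodes are distinct columns.

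*Step 3: The invariant.* We claim that $Z_i$ has the following form for $0\le i\le L$. The root holds a fuse of length $L+1-i$ from $0$, whose row-0 spike is multiplied by $1-\xi$ if $i>\ell$. In addition:

- if $i\le\ell-2$, each supply column holds a fuse of length $\ell-1-i$ from its starting point;
- if $i=\ell-1$, each switch column holds its array $g_S$ in row 0, in all channels;
- if $i=\ell$, each window column holds in row 0 an array that is supported on $\Omega-\Omega$ and has the values prescribed by Step 1 on $\Omega$.

Everything else is zero. Call the root and the listed columns *active*. For $i=0$ this description defines $Z_0$. For $i=L$ it proves the lemma. It remains to pass from $Z_{i-1}$ to $Z_i$.

*Step 4: Unintended interactions.* In layer $i$, column $x$ reads itself and the columns $x+a$, where $a$ ranges over the private integers of that layer. Suppose that two of these columns are active. Their difference is $a$ or $a-a'$. This equation has at most eight terms, so by $(\ast)$ it holds as a formal identity.

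Hence an active column $x+a$ contains the term $a$ from layer $i$. This forces $i\in\{\ell-1,\ell,\ell+1\}$, and $x$ is the parent of that column. By $(\ast)$ again, the only active columns read by such a parent are its children and, if it is the root, itself.

Every other column reads at most one active column. If it reads that column through a private probe, at most one bit is on, and the output is $0$ by (a). If the active column is the column itself, there are two cases. A fuse evolves as described above. Any other content occupies only row 0, so each cell sees it through at most one shared probe per fern, and the output is $0$.

*Step 5: The parents.* When the children are read, they occupy only row 0. So only row 0 of a parent needs further attention.

For $i=\ell-1$, the parent is a switch column, and only the assembly bits of fern 1 receive input. By (4), bits $2j+1$ and $2j+2$ are both on exactly at $y_j$, for each $j\in I$. Rule (b) outputs $g_S$.

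For $i=\ell$, the parent is a window column. Its plus probes read zero and its minus probes read the arrays $\kappa\star g_S$. By (2) and (3), the words on $\Omega$ are those of Step 1. Outside $\Omega-\Omega$ all words are empty.

For $i=\ell+1$, the parent is the root, whose fuse has length at least 2. Only bits 1 and 2 and the reading bit can be on. At a local position other than $0$, every word is contained in $\{1,k^*\}$ or $\{2,k^*\}$, so the output is $0$. At position $0$, bits 1 and 2 are on in all ferns, and the reading bit equals $\xi$. By (a), the output is $1-\xi$. This establishes the invariant. ∎

**Shattering.** Fix a data entry $4w$, and let $f(w)$ be one of the $\nu$ binary digits of $w$. Then
$$f(w)=\sum_{t=1}^{2^\nu-1}\big(f(t)-f(t-1)\big)\,1[w\ge t].$$
For each coefficient $+1$, take the array of Lemma 3 for the test $w\ge t$. For each coefficient $-1$, take the array for $w\le t-1$. If there are $n_-$ of the latter, add $2^\nu-n_-$ arrays for the true test $w\ge0$. The outputs of these at most $2^{\nu+1}$ arrays sum to $f(w)+2^\nu$.

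Place each array at the corner of its own square of $5a_*\times5a_*$ cells. By the choice of $\nu$, these $G\times G$ squares fit in the image. The probes of a cell span at most $a_*+1$ columns and two rows, and $a_*>L$, so they never meet two of the arrays. By induction over the layers, the arrays evolve independently. All of them vanish outside the image, so the zero padding has no effect.

With $\theta_0=2^\nu+\frac12$, the label of this image is $f(w)$. The images do not depend on the data, and the digits can be set independently. Since $\nu\le rK$, we obtain
$$\mathrm{VC}\ge\nu\,(1-O(1/K))\,N\ge N\big(\lambda-O(\log LK)\big).$$

### B. Upper bound

Fix $n\le(LK)^3q$ images. We count their labelings layer by layer.

By (1) and the bound on $P$, the bit-functions of one layer have $2^{O(q\log LK)}$ joint behaviors once their input is fixed. Once the words of the last layer are fixed, the label is the sign of a linear form in $Mq+1$ parameters. Lemma 1 bounds the number of these labelings by $2^{O(q\log LK)}$.

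For finite $b$, there are at most $2^{bN}$ choices of the hidden tables. Since $N\ge Lq/2$, the logarithm of the number of labelings is at most $N(b+O(\log LK))$.

Now allow real tables. Fix the words of a hidden layer $i$ at every location of every image. Also fix the channels and the integer parts of the offsets in layer $i+1$, which can be done in $2^{O(q)}$ ways. Each bit of layer $i+1$ is then the sign of a polynomial of degree at most three. Its variables are the entries of layer $i$, together with the thresholds and fractional offsets of layer $i+1$. There are at most $v=MDq+5MK$ such variables.

A given bit-function produces at most $nP$ polynomials, one for each location of each image. Each polynomial is also determined by the contents of $r+1$ slots, and a slot either holds one of $q$ words or lies outside the image. The number of distinct polynomials in the layer is therefore at most
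$$MK\min\{nP,(q+1)^{r+1}\}\le q\,(LK)^{O(1)}\min\{P,q^r\}.$$
Apply Lemma 1, repeating polynomials if there are fewer than $v$. Since $v\ge q$, the logarithm of the number of possible word assignments in layer $i+1$ is at most
$$O(q)+v\big(\min\{\log P,rK\}+O(\log LK)\big)\le MDq\big(\min\{\log P,rK\}+O(\log LK)\big).$$

Sum over the $L-1$ hidden layers, and add the contributions of the first-layer bits and of the output. Together with the bound for finite $b$, this gives at most $2^{N(\lambda+C\log LK)}$ labelings. For large $K$ the exponent is less than $(LK)^3q$. We may thus take $n$ to be the least integer above the exponent, and no set of that size is shattered. This completes the proof of Theorem 3. ∎

## VI. Capacity:Compute Ratio

The simplest case of Theorem 3 is two stacked ferns, with $L=2$, $M=D=s=1$, real tables and integer offsets. Here $r=1$. Under the hypotheses of the theorem and for $\log P\ge K$, the VC dimension is $(1+o(1))K2^K$. The upper bound of [1] is thus too large by a factor of $K$ for one fern, and is the correct value for two stacked convolutional ferns.

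On sufficiently large images, fractional offsets raise this value to $(7+o(1))K2^K$. With integer offsets, $3\times3$ average pooling raises it to $(17+o(1))K2^K$, although pooling adds no parameters.

In the cost model of [1], a layer takes $M(C_bK+D)$ operations per location, where $C_b$ is the constant cost of a bit-function. Pooling is not counted. A single fern has capacity:compute ratio $\Theta(2^K/K)$. Theorem 3 gives the ratio for the full network.

**Corollary 1.** *Fix $M$ and $s$, and assume $L\ge2$, $\log L=o(K)$, $D\le MK$ and $\log P\le2^K/K^2$. The ratio of the VC dimension to the cost per location is $O(K2^K)$. It is $\Theta(K2^K)$ when, in addition, $D=\Theta(K)$, $\rho\ge(LK)^8$ and $\min\{b,\log P\}\ge K$.*

*Proof.* The cost is $\Theta(LK)$ and $N=\Theta(LD2^K)$. The VC dimension is $O(NK)$ by the upper bound of Theorem 3. Under the additional assumptions, $\lambda\ge K$ dominates the error term. ∎

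In this range, the ratio of [1] can therefore be improved by a factor of order $K^2$, and by no more. Theorem 3 also shows that $\min\{\log P,rK\}$ bits per entry retain the capacity of real tables, up to the error term. This does not mean that every individual network can be quantized to that precision. Preserving all signs of sums of three entries can require a number of bits linear in the table length [13].

## VII. Summary and Future Work

Under the stated size conditions, a table entry is worth one unit of VC dimension in a fern and two in a convolutional layer. In a deep network, a hidden entry is worth $\min\{b,\log P,rK\}\pm O(\log LK)$. Depth enters the leading term only through the number of entries, while pooling and sub-pixel offsets set the level at which capacity saturates.

The results are asymptotic in $K$, and the error terms are not negligible for the networks with $K=8$ trained in [1]. The lower bounds use specially designed images and patches of polynomial radius. It remains open whether the same constants hold for much smaller patches, and how much of this capacity is available on random or natural images.
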